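# Polygonal Billiards with Randomly Distributed Scatterers: Correlations without Shape Average or Random Wave Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Stöckmann found GUE correlations in the bulk for a billiard with point scatterers, after replacing its spectrum by that of a random matrix and its wave functions by Gaussian variables. We prove bulk universality without either replacement. We treat any polygonal Dirichlet billiard, truncated to its lowest $N$ states, with $L$ independent uniformly placed scatterers of any fixed non-zero strength. We assume $\sqrt N\log^2N\le L\le N^{1/2+\delta}$ for a small absolute $\delta>0$. At every energy which is a fixed fraction of the cutoff, the levels converge in law to the GOE process, and the moments of the wave functions become Gaussian. If Gaussian amplitudes are retained, we obtain GOE or GUE statistics for deterministic spectra and $L\to\infty$ at any rate, provided a bulk condition holds and the unfolded coupling stays away from zero.

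## 1. Introduction

Random matrix statistics are expected for classically chaotic systems [1] and for disordered metals [2]. The relevant ensemble is the Gaussian Orthogonal Ensemble (GOE) if time reversal is a symmetry, and the Gaussian Unitary Ensemble (GUE) otherwise. A billiard with point scatterers is a demanding test of this expectation. Each scatterer supplies only two random numbers, and it moves the levels by a finite fraction of their spacing.

Building on Refs. [3, 4], Guhr and Stöckmann [5], referred to as GS, computed all correlation functions of a model for this system. A saddlepoint argument led them to GUE correlations in the bulk for all couplings. Their model makes two replacements. The amplitudes at the scatterers are taken to be Gaussian, following Berry's conjecture [6], and the empty billiard is given a GUE spectrum. Level repulsion is therefore present before any scatterer is added.

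Much is now known about invariant matrix models of this kind. Their kernels were studied in Ref. [7]. Bulk universality was proved by Che and Landon for sums of matrices in generic position [8], and in Ref. [9] for small Gaussian perturbations of full rank. For point scatterers, Ueberschär studied the equidistribution of eigenfunctions on flat tori [10]. For lattice Anderson models at weak disorder, there are results on diffusion [11] and, very recently, on GOE statistics in finite volume [12]. To our knowledge, no earlier result gives random matrix statistics for strong point scatterers in a billiard with walls.

Here we remove both replacements for all polygons, in the range of $L$ stated in the abstract (Theorem 1). Nothing is assumed about the classical dynamics, the levels or the eigenfunctions of the polygon. The Gaussian amplitude distribution is proved for the perturbed eigenfunctions. On the way, we remove the shape average from the model of GS in both symmetry classes, at bulk energies and non-vanishing unfolded coupling (Theorem 2).

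The limit is identified with the loop equation criterion of Bourgade and Huang [13]. As in Ref. [14], we verify it through an ergodicity estimate for eigenvectors. We also borrow the method of characteristics [15], self-improving bounds on products of Green functions [16], a flow for $|G(x,y)|^2$ [17], and the use of $L^p\to L^q$ norms [11].

In Section 2 we state the results and prove two general lemmas. Gaussian amplitudes are treated in Section 3 and polygons in Section 4. We conclude in Section 5. The Appendix deals with the empty billiard.

## 2. The Model and its Evaluation Scatterer by Scatterer

The model and the results are given in Secs. 2.1 and 2.2. We then add the scatterers one at a time, following the density of states in Sec. 2.3 and the eigenvectors in Sec. 2.4.

### 2.1 Setup of the Model

Let $H_0$ be a deterministic Hermitian $N\times N$ matrix and $\lambda\ne0$ real. Let $\psi_1,\psi_2,\dots$ be independent copies of a vector $\psi$ with $\mathbb E\,\psi\psi^*=1$, and set
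$$H_t=H_0+\lambda\sum_{l\le t}\psi_l\psi_l^* .$$
The eigenvalues and orthonormal eigenvectors of $H_L$ are $E_n$ and $u_n$.

In the *Gaussian model*, $\psi$ is standard Gaussian. Either $\psi$ and $H_0$ are real ($\beta=1$), or $\psi$ is complex ($\beta=2$).

In the *billiard model*, $\Omega$ is a bounded connected plane domain, bounded by finitely many disjoint simple closed polygons. We scale its area to $4$ and write $dx$ for the uniform probability measure. Let $e_1\le e_2\le\dots$ be the Dirichlet eigenvalues, with real eigenfunctions $\varphi_\alpha$ orthonormal in $L^2(dx)$. We take
$$H_0=\operatorname{diag}(e_1,\dots,e_N),\qquad \psi(x)=(\varphi_\alpha(x))_{\alpha\le N},\qquad \psi_l=\psi(r_l),$$
with independent uniform points $r_l$. Thus $H_L$ is the matrix of $-\Delta+4\lambda\sum_l\delta(r-r_l)$ in the lowest $N$ states. Its wave functions are $u_n(x)=u_n\cdot\psi(x)$.

### 2.2 Statement of the Results

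We write $\mathrm{Sine}_1$ and $\mathrm{Sine}_2$ for the bulk processes of the GOE and GUE with density $1/\pi$. Convergence of point processes is in law, for the vague topology.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. In the billiard model fix $\Omega$, $\lambda\neq0$ and $\vartheta\in(0,1)$. Let $N\to\infty$ with*
$$E=\vartheta e_N,\qquad \sqrt N\log^2N\le L\le N^{1/2+\delta}.$$

*(i) The process $\sum_n\delta_{E_n-E}$ converges to $\mathrm{Sine}_1$.*

*(ii) Let $g_n$ be independent standard real Gaussians. For fixed $q$ and $R$,*
$$\max\Big|\int u_{n_1}(x)\cdots u_{n_q}(x)\,dx-\mathbb E\,g_{n_1}\cdots g_{n_q}\Big|\to0$$
*in probability. The maximum is over all indices, distinct or not, with $|E_{n_i}-E|\le R$.*

**Theorem 2.** *Consider a sequence of Gaussian models with $L\to\infty$, in which $N$, $H_0$, $\lambda$ and $E\in\mathbb R$ may vary. Suppose that $\omega$, with $\operatorname{Im}\omega>0$, solves*
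$$E=\omega+L\tau,\qquad \tau=(1/\lambda+m)^{-1},\qquad m=\operatorname{Tr}(H_0-\omega)^{-1},\tag{1}$$
*and that, for a constant $c>0$,*
$$|\tau|\operatorname{Im}m\ge c,\qquad |1-L\tau^2\operatorname{Tr}(H_0-\omega)^{-2}|\ge c.\tag{2}$$
*Then $\sum_n\delta_{(E_n-E)\operatorname{Im}m}$ converges to $\mathrm{Sine}_\beta$.*

Equation (1) is that of Marchenko and Pastur [18]. The first condition in (2) bounds the unfolded coupling from below, and the second is the bulk condition. We note two cases in which the hypotheses hold.

(A) As in GS, let $H_0/N$ have a limiting semicircle law, with $\lambda$ fixed and $L/N$ tending to a positive constant. Let $E/N$ tend to a point at which the limit of (1) has a non-real solution. Since $L|\tau|^2\operatorname{Tr}|H_0-\omega|^{-2}=1$, the strict triangle inequality gives (2) in the limit. Hurwitz's theorem provides $\omega$ for finite $N$.

(B) Let $\lambda$ be fixed and $\operatorname{Tr}(H_0-E-L\zeta)^{-1}\to m_0$ for all $\zeta$ in the upper half plane, where $\operatorname{Im}m_0>0$. The theorems of Vitali and Hurwitz give (1) and (2) with $m\to m_0$.

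### 2.3 Density of States

We write $G_t(z)=(H_t-z)^{-1}$, $s_t=\operatorname{Tr}G_t$, $A=\operatorname{Im}G$, $\eta=\operatorname{Im}z$ and $X(a,b)=a^*Xb$. Then $GG^*=A/\eta$. With $\psi=\psi_{t+1}$,
$$G_{t+1}=G_t-\theta_\psi\,G_t\psi\psi^*G_t,\qquad \theta_\psi=\big(1/\lambda+G_t(\psi,\psi)\big)^{-1}.\tag{3}$$
In the Gaussian model we rescale energies so that $\operatorname{Im}m=1$. In the billiard model we define $m=i+\pi^{-1}\log(1/\vartheta-1)$ and $\tau=(1/\lambda+m)^{-1}$. In both cases $c\le|\tau|\le1$. The characteristics are
$$z_t=z_0+t\tau,\qquad \eta_t=\operatorname{Im}z_t=\eta_0-t|\tau|^2 .$$
Constants may depend on all fixed parameters. An event is *overwhelming* if it has probability $1-O(L^{-D})$ for every $D$.

Call step $t$ *regular* if, given $H_t$,
$$\mathbb E_\psi|G_t(\psi,\psi)-s_t|\le C\eta_t^{-1/2}(1+\operatorname{Im}s_t)^{1/2}\quad\text{for }|z-z_t|\le\eta_t/2 .$$

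**Lemma 1.** *Suppose that $\eta_n$ exceeds a large constant, $|s_0(z_0)-m|\le\eta_0^{-2/5}$, and $|1-t\tau^2s_0'(z_0)|\ge c$ for $t\le n$. The probability that all steps $t<n$ are regular and $|s_n(z_n)-m|>\eta_n^{-1/3}$ is at most $C\exp(-c\eta_n^{1/5})$.*

*Proof.* Put $d_t=s_0'(z_0)/(1-t\tau^2s_0'(z_0))$. Then $d_t=O(1/\eta_0)$ and $d_{t+1}-d_t=\tau^2d_t^2+O(\eta_0^{-3})$. Let $v_t=s_t(z_t)-m$ and $y_t=s_t'(z_t)-d_t$. Stop at the first irregular step, or as soon as $|v_t|>\eta_t^{-1/3}$ or $|y_t|>\eta_t^{-5/4}$.

With $g=G_t(\psi,\psi)$, Eq. (3) gives $s_{t+1}-s_t=-\theta_\psi g'$. This has modulus at most $1/\eta$, because $|g'|\le\operatorname{Im}g/\eta$. Put $\tau(s)=(1/\lambda+s)^{-1}$ and use
$$\theta_\psi g'-\tau(s_t)g'=\tau(s_t)(s_t-g)\,\theta_\psi g' .$$
Before stopping, Harnack's inequality gives $\operatorname{Im}s_t\asymp1$ on the disc. Hence, for $|z-z_t|\le\eta_t/4$,
$$\mathbb E_\psi s_{t+1}(z+\tau)-s_t(z)=\big(\tau-\tau(s_t(z))\big)s_t'(z)+O(\eta_t^{-3/2}).$$
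By Cauchy's formula we may differentiate this in $z$. With $k_t=\eta_0^{-1}+\eta_t^{-5/4}$, the drifts of $v$ and $y$ are therefore
$$O(k_t|v_t|+\eta_t^{-3/2})\quad\text{and}\quad O(k_t|y_t|+\eta_t^{-7/3}).$$
The martingale increments are $O(\eta_t^{-1})$ and $O(\eta_t^{-2})$. By Azuma's inequality, the martingales stay below $\eta_t^{-2/5}$ and $\eta_t^{-7/5}$ outside an event of the stated probability. Since $\sum k_t\le C$, Gronwall's inequality gives $|v_t|\le C\eta_t^{-2/5}$ and $|y_t|\le C\eta_t^{-4/3}$. So neither threshold is reached. ∎

### 2.4 Mixing of the Eigenvectors

The next lemma turns rough information on scales containing many levels into information on individual eigenvectors.

Let $\rho$ be a probability measure on vectors, determined by $\psi_1,\dots,\psi_{L-T}$. Let $\rho_G$ be the standard Gaussian measure, and put
$$\nu=\rho-\rho_G,\qquad \kappa=\int a^{\otimes q}\,d\nu(a),\qquad h_*=T^{1/(100q)} .$$
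In the real case $q$ is arbitrary. In the complex Gaussian case we need only $q=2$, with $\kappa=\int aa^*d\nu$.

Below, $\psi,\psi',a,b$ are independent given the first $t$ scatterers. The vectors $\psi,\psi'$ are fresh amplitudes, each of $a,b$ has law $\rho$ or $\rho_G$, and $\|\cdot\|_p$ refers to these four vectors.

**Lemma 2.** *There is $p=p(q)$ such that the following holds for large $T\le L$. Let $\mathcal A$ be the event that, for $L-T\le t\le L$, $|z-E|\le T^p$ and $\eta\ge h_*^{1/2}$,*
$$\|\theta_\psi-\tau\|_p+\|A(\psi,\psi)-1\|_p+\|A(a,a)-1\|_p+\|A(a,b)\|_p\le C\eta^{-1/3},\qquad \|G(a,\psi)\|_p\le C,\tag{4}$$
$$\|A(\psi,\psi')\|_p\le C\eta^{-0.495},\qquad \|\operatorname{Cov}(A^{1/2}\psi\otimes A^{1/2}\psi)\|\le C\eta^{-9/8}.\tag{5}$$
*Then on $\mathcal A$, outside an event of probability $T^{-1/40}$,*
$$\sum_{n_1,\dots,n_q:\ |E_{n_i}-E|\le h_*}|\kappa(u_{n_1},\dots,u_{n_q})|^2\le T^{-1/40}.\tag{6}$$

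*Proof.* We use real notation. In the complex case one leg of each pair is conjugated, and the estimates are the same. Put $h_t=h_*+L-t$, $W=T^{2q+4}$ and
$$\mathcal D_t(K)=\{z:\ |z-E|\le K\eta,\ \ h_t/K\le\eta\le KW\}.$$
For $2r+e=q$, and matrices $A_i=\operatorname{Im}G_t$ taken at points of $\mathcal D_t(K)$, define
$$\Phi=\iint\prod_{i\le r}A_i(a,a)A_i(b,b)\prod_{r<i\le r+e}A_i(a,b)\,d\nu(a)\,d\nu(b).$$
We call the diagonal factors *loops* and the other $e$ factors *edges*. The quantity $\Phi$ is the squared norm of a partial trace of $\kappa$, with weights $A_i^{1/2}$ on the remaining indices. In particular $\Phi\ge0$.

Let $\mathcal A_t$ be the event that (4) and (5) hold up to time $t$. On this event,
$$\Phi\le Ch_t^{-e/4-1/12}.\tag{7}$$
For $e\ge1$ this is Hölder's inequality. For $e=0$ use also that $\nu$ has total mass zero.

We claim that for every $\alpha\geq0$, and all $K$, $e$ and $t$,
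$$\mathbb E\,[\Phi\,1_{\mathcal A_t}]\le C_{\alpha,K}\,h_t^{-e/4}\big(h_t^{-\alpha}+T^{-1/12}\big).\tag{8}$$
For $t=L$, $e=q$ and all points equal to $E+ih_*$, the sum in (6) is at most $(2h_*)^q\Phi$. Thus (8) with $\alpha=9q$ and Markov's inequality prove the lemma.

By (7), the claim holds for $\alpha=0$. Assume it for some $\alpha$. Follow each spectral parameter backwards along its characteristic. At time $s$ it lies in $\mathcal D_s(K')$, for a fixed $K'$. Write $h=h_s$.

We say that a term has *gain* $h^{-x}$ if its expectation on $\mathcal A_s$ is at most $h^{-x}$ times the right side of (8) at time $s$. Here we allow factors $\log^CT$ and an additive error $W^{-1/2}\log^CT$. We will show that the drift of $\Phi$ has gain $h^{-1.01}$. The events $\mathcal A_s$ decrease and $\Phi\ge0$, so summing over $s$, with (7) at time $L-T$, then gives (8) for $\alpha+1/200$.

In each factor put $G=G_s(z)$ and $R=G_s(z+\tau)$. The old and new matrices are
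$$\operatorname{Im}R-\operatorname{Im}(\tau RG)\qquad\text{and}\qquad\operatorname{Im}R-\operatorname{Im}(\theta_\psi R\psi\psi^*R).$$
Expand the old and the new $\Phi$ around $\operatorname{Im}R$. The first order terms combine to insertions of $\operatorname{Im}D$, where
$$D=\mathbb E_\psi\big[(\tau-\theta_\psi)R\psi\psi^*R\big]-\tau^2R^2G.\tag{9}$$

*Terms without $\psi$.* For $j=1,2$ and $\varrho=\eta/2$,
$$G(z)^{j+1}=\frac{i}{\pi\varrho^j}\int_0^{2\pi}A(z+\varrho e^{i\phi})e^{-ij\phi}\,d\phi .$$
Products of two or three resolvents are averages of $G^2$ or $G^3$. Moreover, for resolvents at $z_1,z_2$, we have $R_1R_2^*=(R_1-R_2+2i\operatorname{Im}R_2)/(z_1-\bar z_2)$. Write $R^\sharp$ for $R$ or $R^*$. It follows that $R_1^\sharp R_2^\sharp$ and $R^2G$ are integrals of $A(z)$ over some $\mathcal D_s(K'')$, against deterministic measures of mass $O(h^{-1})$ and $O(h^{-2})$ respectively. By Cauchy–Schwarz and (8), the last term of (9) has gain $h^{-2}$. So do all terms with two or more factors $RG$.

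*A general bound for terms with $\psi$.* Suppose $j$ factors are replaced. The term then contains $2j$ vectors $R_i^\sharp\psi$, called legs, and a scalar coefficient $f(\psi)$.

Let $\Pi$ project onto $|H_s-E|\le W$. Since $(1-\Pi)RR^*\le CA(E+iW)/W$, the scalar product of $a$ with $(1-\Pi)R^\sharp\psi$ has $L^2$ norm $O(W^{-1/2})$. Next put
$$\mathcal W=\int_h^WA(E+iv)\frac{dv}{v},\qquad \xi=\mathcal W^{1/2}\psi .$$
Then $\Pi|R|\le C\mathcal W\le C/h$. Hence $\Pi R^\sharp\psi=\mathcal W^{1/2}U\xi$ with $\|U\|\le C$. By (4), $\mathcal W(a,a)$ and $\mathcal W(\psi,\psi)$ are $O(\log T)$ in $L^p$. By Hölder's inequality we may therefore insert $\Pi$ in every leg, within the allowed additive error.

Equation (5) gives $\|\xi\cdot\xi'\|_p\le Ch^{-0.495}$, and so
$$\|\mathbb E f\xi^{\otimes2j}\|_{HS}=\big(\mathbb E\,f\bar f'\,(\xi\cdot\xi')^{2j}\big)^{1/2}\le C\|f\|_2\,h^{-0.495j}.\tag{10}$$
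View $\mathbb Ef\xi^{\otimes 2j}$ as a matrix between the legs at $a$ and those at $b$. The term is at most $C\sqrt{\Phi'\Phi''}$ times the operator norm of this matrix. Here $\Phi',\Phi''$ are of the same type as $\Phi$, with an edge $\mathcal W$ for each leg at $a$ or at $b$, respectively. Replacing a loop increases one of the edge numbers by two, which by (8) gives an extra factor $h^{-1/4}$.

For $j=1$ we have $\|f\|_2\le Ch^{-1/3}$. Thus (10) gives the required gain whenever $j\ge3$ or a loop is replaced. The smallest exponent is $1/3+0.495+1/4$. Two cases remain.

*One edge.* Here $|f|=|\tau-\theta_\psi|$. Split according to whether $|f|\le h^{-1/4}$. The complement has probability $O(h^{-p/12})$, and $\mathbb E\xi\xi^*=\mathcal W\le1/h$. Hence $\|\mathbb Ef\xi\xi^*\|\le Ch^{-5/4}$.

*Two edges.* By (10), replacing $\theta_\psi$ by $\tau$ produces an error with gain $h^{-1.3}$. What remains is bounded by quantities $\mathbb E_\psi\|X\|^2$, where $X$ is the weighted partial trace of $\kappa$ contracted with $R_1^\sharp\psi\otimes R_2^\sharp\psi$.

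The mean of $X$ is a contraction with $R_1^\sharp R_2^\sharp$. By the integral representation above, its squared norm is bounded by $Ch^{-2}$ times an average of $\Phi$'s with $e-2$ edges. This has gain $h^{-3/2}$.

For the variance we insert $\Pi$. It then suffices to show $\|\operatorname{Cov}(\xi\otimes\xi)\|\le Ch^{-1.01}$. This norm is the supremum of
$$\operatorname{Tr}(\mathcal WF\mathcal WF)=\mathbb E\,ff'\,\mathcal W(\psi,\psi')^2,\qquad F=\mathbb Ef\psi\psi^*,$$
over real centred $f$ with $\|f\|_2=1$. Split $\mathcal W=\mathcal W_1+\mathcal W_2$ at $v=h^{1.05}$. Since $\mathcal W_1\le h^{0.05}A(E+ih)$, the second bound in (5) shows that $\mathcal W_1$ alone contributes $O(h^{-1.025})$. By the first bound in (5), the terms containing $\mathcal W_2$ contribute $O(h^{-0.495\cdot2.05})$. Both are $O(h^{-1.01})$. ∎

## 3. Correlations in the Bulk for Gaussian Amplitudes

In Sec. 3.1 we show that the averaged scattering amplitude is an affine function of $s_L$ on the scale of the level spacing. This closes the loop equations in Sec. 3.2 and proves Theorem 2.

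### 3.1 The Averaged Scattering Amplitude

Every step is regular, because $\operatorname{Var}G(\psi,\psi)\le2\operatorname{Im}s/\eta$. Take $|z_0-\omega|\le L^{1/2}$. Then $s_0(z_0)=m+O(L^{-1/2})$ and $s_0'(z_0)=s_0'(\omega)+O(L^{-3/2})$. We have $|L\tau^2s_0'(\omega)|\le1$, and $|1-xy|\ge|1-y|/2$ for $0\le x\le1$, $|y|\le1$. So (2) allows us to apply Lemma 1.

Using a net in $z$, we find that for every $\varepsilon>0$, overwhelmingly,
$$|s_t(z)-m|\le2\eta^{-1/3}\qquad(0\le L-t\le L^{1/3},\ |z-E|\le L^{1/3},\ \eta\ge L^\varepsilon).\tag{11}$$
By exchangeability, this remains true with one or two scatterers removed. When (11) holds, $A$ has trace close to one and norm at most $1/\eta$. Hence $1/A(\psi,\psi)$, which bounds $|\theta_\psi|$, has bounded moments of every fixed order.

Denote removed scatterers by superscripts. By (3),
$$\theta_l:=\big(1/\lambda+G^{(l)}(\psi_l,\psi_l)\big)^{-1}=\lambda-\lambda^2G(\psi_l,\psi_l).$$
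Likewise, $-\lambda^2G(\psi_l,\psi_{l'})$ is an off-diagonal entry of the inverse of the $2\times2$ matrix $(\delta_{ij}/\lambda+G^{(ll')}(\psi_i,\psi_j))_{i,j\in\{l,l'\}}$. Concentration of Gaussian quadratic forms gives, overwhelmingly,
$$|\theta_l-\tau|+\lambda^2|G(\psi_l,\psi_{l'})|\le C\eta^{-1/3}\qquad(l\ne l').$$

Take $q=2$ and $T=\lfloor L^{1/(4p^2)}\rfloor$. Let $\rho$ be the empirical measure of the vectors $a_l=\lambda\psi_l/|\tau|$, $l\le L-T$. We have $A(a_l,a_l)=-\operatorname{Im}\theta_l/|\tau|^2$, and the pairs $l=l'$ have weight $O(1/L)$. Thus (4) and (5) hold overwhelmingly, and Lemma 2 applies.

At time $L$, let $\sigma$ be the mean of $\theta_l$ over $l\le L-T$. Then
$$Z(z):=\sigma(z)-\tau+|\tau|^2(s_L(z)-m)=\text{const}-|\tau|^2\sum_n\frac{\kappa_{nn}}{E_n-z},$$
where $\kappa_{nn}=u_n^*\kappa u_n$. At $z_*=E+ih_*^{1/2}$ we have $Z=O(h_*^{-1/6})$.

Let $z-E$ range over a compact subset of $\mathbb C\setminus\mathbb R$. By (6), the $O(h_*)$ levels with $|E_n-E|\le h_*$ contribute $O(h_*^{1/2}T^{-1/80})$ to $Z(z)-Z(z_*)$. Since $|\kappa_{nn}|\le\kappa_{nn}+2$, the other levels contribute at most
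$$Ch_*^{-1/2}\operatorname{Tr}\big[(\kappa+2)A(E+ih_*)\big]=O(h_*^{-1/2}).$$
Consequently, with probability at least $1-L^{-c}$,
$$|Z(z)|\le L^{-c}\quad\text{uniformly for such }z.\tag{12}$$

### 3.2 The Loop Equations

Put $S(w)=s_L(E+w)-\operatorname{Re}m$. For non-real $w_1,\dots,w_n$, let $F=\prod_{j\ge2}S(w_j)$, and let $F_j$ be this product without $S(w_j)$. Define
$$\mathcal L[f]=\Big(\frac2\beta-1\Big)f'(w_1)F+\frac2\beta\sum_{j\ge2}F_j\,\partial_{w_j}\frac{f(w_1)-f(w_j)}{w_1-w_j}.$$

We use the following case of Theorem 1.9 in Ref. [13]. Let $S$ run through a sequence of Stieltjes transforms of finite random configurations, shifted by real constants, each having all moments. Suppose that for every $n$, uniformly on compact sets of non-real points,
$$\mathbb E\big[(S(w_1)^2+1)F+\mathcal L[S]\big]\to0.\tag{13}$$
Then the configurations converge to $\mathrm{Sine}_\beta$.

Regard $G_L$ and $\theta_l$ as functions of $w$. Integrate $\psi_l^*G_L(w_1)\psi_l\,F$ by parts in $\psi_l$. The field $G_L\psi_l$ has divergence $(s_L\theta_l+(2/\beta-1)\theta_l')/\lambda$. Its action on $S(w_j)$ is $-(2/\beta)\lambda\,\psi_l^*G_L(w_j)^2G_L(w_1)\psi_l$. With $\mu=1/\lambda+\operatorname{Re}m$, this gives the exact identity
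$$\mathbb E_{\psi_l}\Big[\big((\mu+S(w_1))\theta_l(w_1)-1\big)F+\mathcal L[\theta_l]\Big]=0.\tag{14}$$

Multiply (14) by the indicator of $|s^{(l)}(E+iL^\varepsilon)-m|\le1/2$. This event is overwhelming and independent of $\psi_l$. On it, Harnack's inequality and $|s_L-s^{(l)}|\le1/|\eta|$ bound $S$ by $L^{C\varepsilon}$ on compact sets. Each fixed moment of $\theta_l$ obeys a bound of the same form. In all cases $|S|\le L^C$, because $|s_L-s_0|\le L/|\eta|$. So the truncated integrand of (14) and the integrand of (13) both have $L^2$ norm at most $L^{C_n\varepsilon}$.

Now average over $l\le L-T$. By (12), $\sigma=|\tau|^2(\mu-S)+O(L^{-c})$ outside an event of probability $L^{-c}$, and Cauchy's formula extends this to derivatives. Since $|\tau|^2(\mu^2+1)=1$,
$$(\mu+S)\,|\tau|^2(\mu-S)-1=-|\tau|^2(S^2+1).$$
The left side of (13) is therefore $O(L^{-c/2+C_n\varepsilon})$. Choosing $\varepsilon$ small proves Theorem 2. ∎

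## 4. The Polygonal Billiard

Section 4.1 lists what we need from the empty billiard. We control the Green function of the disordered billiard in Sec. 4.2 and prove Theorem 1 in Sec. 4.3.

### 4.1 The Empty Billiard

Put $k=\sqrt E$, $\gamma=1/2000$, $\delta_0=\gamma/100$ and $\Theta=L^{1-\delta_0}$. We regard $G(x,y)=G(\psi(x),\psi(y))$ as a kernel on $L^2(dx)$, and write $\theta_x=\theta_{\psi(x)}$.

Let $B$ and $\tilde B$ be the operators with kernels $|G(x,y)|^2$ and $G(x,y)^2$. Let $B'$ be the compression of $B$ to functions of mean zero, and set
$$b(G)=\max(\|B'\|,\|\tilde B\|).$$
Throughout, $|z_0-(E-L\tau)|\le L^{1/2}$ and $M=G_0(z_0)$.

**Lemma 3.** *If the absolute constant $\delta$ is small enough, the following hold for large $N$.*

*(i) $|M(x,y)|\le C(1+k|x-y|)^{-1/2}$ and $|M(x,x)-m|\le C(1+k\operatorname{dist}(x,\partial\Omega))^{-1/2}$.*

*(ii) For each fixed $n$ and all $x_1,\dots,x_n\in\Omega$, the matrix $(\delta_{ij}/\lambda+M(x_i,x_j))$ has an inverse of norm at most $C_n$.*

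*(iii) $b(M)\le1/(\eta_0+\Theta)$.*

The proof is in the Appendix. Part (i) implies
$$\sup_x\|M(x,\cdot)\|_4+\|M(x,x)-m\|_2\le\eta_0^{-1/2+\delta_0}.$$

### 4.2 The Green Function in the Presence of Scatterers

Let $\varrho=L^{-3/5}$ and $\Lambda=\eta^{-1/2+6\gamma}+L^{-1/10}$.

**Lemma 4.** *For all $\varepsilon,D>0$ there is $C_*$ such that, for large $N$ and with probability at least $1-L^{-D}$, the following hold for $G=G_t(z_t)$ whenever $t\le L$ and $\eta=\eta_t\ge L^\varepsilon$.*

*(a) $|G(x,y)|+|\theta_x|\le C_*$ for all $x,y$. If $|x-y|\ge\varrho$, then $|G(x,y)|\le\Lambda$. If no scatterer is within $2\varrho$ of $x$, then $|G(x,x)-M(x,x)|\le\Lambda$.*

*(b) $\sup_x\|G(x,\cdot)\|_4\le\eta^{-1/2+\gamma}$.*

*(c) $\|G(x,x)-m\|_2\le\eta^{-1/2+3\gamma}$.*

*(d) $b(G)\le b_t:=(\eta+\Theta/2)^{-1}+2\eta^{-9/8}$.*

*Proof.* We stop at the first failure and show that all four bounds still hold at that time.

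A martingale with increments bounded by $a_s$ is overwhelmingly at most $\log^2L\,(\sum a_s^2)^{1/2}$. This holds in Hilbert space, and in operator norm for matrices of polynomial size [19]. The operators $B$ and $\tilde B$ act in the span of the products $\varphi_\alpha\varphi_{\alpha'}$, which has polynomial dimension. By elliptic regularity, all kernels are Hölder continuous with constants $L^C$. Hence suprema over $x,y$ reduce to polynomial nets.

*One step.* Let $R=G_t(z_{t+1})$, and let $w$ be the position of the next scatterer. We have $R-G=\tau GR$, and the new kernel is
$$R(x,y)-\theta_wR(x,w)R(w,y),$$
with $\theta_w$ formed from $R$. By (9), the drift is $D=RfR-\tau^2R^2G$, where $f$ denotes multiplication by $\tau-\theta_w$.

The rows of $G$ have $L^2$ norm $O(\eta^{-1/2})$. Bound (b) controls $\|G\|_{1\to4}$ and $\|G\|_{4/3\to\infty}$. Interpolating these with $\|G\|_{2\to2}\le1/\eta$, with equal weights, gives
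$$\|G\|_{4/3\to4}\le\eta^{-2/3+\gamma}.\tag{15}$$
So $R-G$ is $O(1/\eta)$ pointwise, and its rows are $O(\eta^{-3/2})$ in $L^2$ and $O(\eta^{-7/6+\gamma})$ in $L^4$. Hence $R$ obeys (a)–(c) and (15) up to constants. By Schur's test, the operators $B,\tilde B$ of $R$ and of $G$ differ by $O(\eta^{-2})$.

Since $\|f\|_2\le C\eta^{-1/2+3\gamma}$, Hölder's inequality yields
$$|D(x,y)|\le C\eta^{-3/2+5\gamma},\qquad\|D(x,\cdot)\|_4\le C\eta^{-5/3+5\gamma},\qquad\|fB\|+\|f\tilde B\|\le C\eta^{-3/2+5\gamma}.\tag{16}$$
The identity $B1=\operatorname{Im}G(x,x)/\eta$ and (c) give
$$B=P_0/\eta+B'+O(\eta^{-4/3}),\tag{17}$$
where $P_0$ projects onto the constants. Finally, for fixed $C_0$,
$$\prod_{s\le r<t}(1+C_0|\tau|^2b_r)\le C(1+2\eta_s/\Theta)^{C_0}\le C\eta_s^{C_0\delta_0}.\tag{18}$$

*Bound (d).* The first order drift of $B$ or $\tilde B$ has kernel bounded by $2|R(x,y)D(x,y)|$. By Schur's test its norm is $O(\eta^{-13/6+5\gamma})$. The second order drifts are $B|\theta|^2B$ and $\tilde B\theta^2\tilde B$, up to $O(\eta^{-3})$. By (16) and (17), the drifts of $B'$ and $\tilde B$ therefore have norm at most $|\tau|^2b(G)^2+C\eta^{-13/6+5\gamma}$.

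The random jumps have norm at most
$$C\|R(\cdot,w)\|_4^2\|R\|_{4/3\to4}+C\|R(\cdot,w)\|_4^4\le C\eta^{-5/3+3\gamma}.$$
With $\epsilon=\eta^{-9/8}$, we obtain
$$b(G_t)\le y_t+\epsilon,\qquad y_t=b(M)+|\tau|^2\sum_{s<t}b(G_s)^2 .$$
Put $u=(\eta+\Theta/2)^{-1}$ and $a=\Theta/(2\eta_0+2\Theta)$. We claim $y_t\le(1-a)u+\epsilon$. At $t=0$ this follows from Lemma 3(iii). The right side grows by at least $|\tau|^2((1-a)u^2+\epsilon/\eta)$ per step, so it suffices that
$$4\epsilon u+4\epsilon^2\le a(1-a)u^2+\epsilon/\eta .$$
For $\eta\le\Theta/16$ this holds because $u\le1/(9\eta)$. For $\eta>\Theta/16$ it holds because $\epsilon/u\le9\eta^{-1/8}=o(a)$.

*Bound (c).* Let $v(x)=G(x,x)-m$. Then $f=\tau^2v+O(|v|^2+1/\eta)$, and $\|\tilde B\|_{1\to2}\le C\eta^{-1+2\gamma}$. The drift $\tilde Bf+O(\eta^{-2})$ of $v$ thus has $L^2$ norm at most $|\tau|^2b_t\|v\|_2+C\eta^{-2+8\gamma}$. The jumps are $O(\eta^{-1+2\gamma})$ in $L^2$. Gronwall's inequality and (18) give
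$$\|v\|_2\le C\eta^{-1/2+2\gamma+\delta_0}\log^2L .$$

*Bound (b).* Let $Q(x)=\|R(x,\cdot)\|_4^4$ and $Y(R)=\int Q^p\,dx$, for a large integer $p$. Expand the new value of $Y$ around $R$, and bound $Y(G)$ from below by the tangent at $R$, using convexity. The following terms arise in the drift.

- By (16), the first order term is at most $C_p\eta^{-3}\int Q^{p-1}$.
- The second order term of $Q$ has mean at most $6\langle g,|\theta|^2Bg\rangle$, where $g=|R(x,\cdot)|^2$. By (16) and (17), this is at most $(6|\tau|^2b_t+C\eta^{-4/3})Q+C\eta^{-3}$.
- By Hölder's inequality, the first order jump of $Q$ has mean square at most $CQ^2\|R\|_{4/3\to4}^2$.
- The terms of order $3\le j\le4p$ are at most $C_p\iint Q(x)^{p-j/4}Q(w)^{j/4}|R(x,w)|^j\,dx\,dw$. By Young's inequality and (a), this is at most $C_pY(R)\sup_x\|R(x,\cdot)\|_3^3\le C_p\eta^{-3/2+3\gamma}Y(R)$.

We also have $Y(R)\le2Y(G)+C_p\eta^{-2p}$ and $\eta^{-3}Q^{p-1}\le\eta^{-1-\gamma}(Q^p+\eta^{-2p+\gamma p})$. Altogether, with $Y_t=Y(G_t(z_t))$,
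$$\mathbb E_wY_{t+1}\le\big(1+12p|\tau|^2b_t+C_p\eta^{-1-\gamma}\big)Y_t+C_p\eta^{-1-2p+\gamma p}.$$
By (18), the expectation of $Y_t$ on the event of no earlier failure is at most $C_p\eta^{-2p+2\gamma p}$. Markov's inequality and the passage from integral to supremum cost a power of $L$ which is independent of $p$. Since $\eta\ge L^\varepsilon$, a large $p$ gives (b).

*Bound (a).* Near a scatterer $G$ changes by order one, so these steps must be treated exactly.

Join scatterers at distance at most $4\varrho$. The expected number of connected sets of $n$ scatterers is $O(L^{1-(n-1)/5})$. Outside an event of probability $L^{-D-1}$, all clusters thus have size bounded in terms of $D$.

Define $Z_t(x,y)$ as the sum of the increments of $G(x,y)$, with each rank one term multiplied by a Lipschitz cutoff. The cutoff vanishes if $w$ is within $\varrho$ of $\{x,y\}$, and equals one beyond distance $2\varrho$. The drift of $Z$ is $O(\eta^{-3/2+5\gamma}+\varrho^2)$. Its jumps are $O(\Lambda^2)$, with variance $O(\eta^{-2+4\gamma})$. Freedman's inequality [19] gives $Z_t(x,y)=o(\Lambda)$, uniformly and overwhelmingly.

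Let $S$ consist of $x$, $y$ and all scatterers linked to them by steps of length at most $2\varrho$. Its size is bounded in terms of $D$. Between arrivals of scatterers in $S$, the matrix $G|_S$ changes exactly as $Z|_S$ does. At an arrival it is shifted by $O(1/\eta)$ and transformed by (3).

Applied to $M|_S$, these transformations alone produce
$$M_S-M_{SI}(1/\lambda+M_I)^{-1}M_{IS},\tag{19}$$
where $I\subset S$ is the set of scatterers that have arrived. The value of $\theta_w$ formed from (19) is a diagonal entry of $(1/\lambda+M_{I\cup\{w\}})^{-1}$. By Lemma 3(ii), all these quantities are bounded independently of $C_*$. The transformations are thus Lipschitz near (19). Induction over the arrivals shows that $G|_S$ equals (19) up to $o(\Lambda)$.

This gives the first and third claims, for $C_*$ large enough. If $|x-y|\ge\varrho$, then $S$ splits into two parts, containing $x$ and $y$ respectively, at distance at least $\varrho/|S|$. By Lemma 3(i), the $(x,y)$ entry of (19) is then $O((k\varrho)^{-1/2})=o(\Lambda)$. ∎

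### 4.3 Wave Functions and Correlations

*Wave functions.* By a net in $z_0$, Lemma 4 holds, up to constants, simultaneously for all $t$ and $z$ in the range of (11). Bound (a) and Lemma 3(i) give
$$\|G(x,x)-m\|_p+\|G(x,y)\|_p\le C\eta^{-0.497}+CL^{-1/(10p)} .$$
The covariance in (5) has the same norm as the kernel $A(x,y)^2=(|G(x,y)|^2-\operatorname{Re}G(x,y)^2)/2$, compressed to functions of mean zero. This norm is at most $b(G)$.

So Lemma 2 applies for every $q$, with $\rho$ the law of $\psi(x)$ and $T=\lfloor L^{1/(10p^2)}\rfloor$. Equation (6) proves Theorem 1(ii). The same argument applies to $H_t$ whenever $0\le L-t\le h_*$.

*The density of states on fixed scales.* Take $q=4$. By a union bound, with probability tending to one, (6) holds for all these $t$ at once. Let $\Pi$ project onto $|H_t-E|\le h_*$. Then (6) gives
$$\operatorname{Var}X(\psi,\psi)\le3\|X\|_{HS}^2\qquad\text{if }X=\Pi X\Pi .\tag{20}$$
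For $|z-E|\le h_*^{1/3}$ and $z_*=E+ih_*^{1/2}$, write
$$(1-\Pi)G(z)=(1-\Pi)\big(G(z)-G(z_*)\big)+G(z_*)-\Pi G(z_*).$$
The first term has trace norm $O(h_*^{-1/2})$. The second is controlled by (c), and the third by (20). Hence
$$\mathbb E_\psi\big|((1-\Pi)G)(\psi,\psi)-\operatorname{Tr}(1-\Pi)G\big|\le Ch_*^{-1/6}.\tag{21}$$
By (20) and (21), the steps in this region are regular.

We apply Lemma 1 conditionally, starting at time $L-\lfloor h_*^{1/4}\rfloor$. Its initial conditions follow from (c) and Cauchy's formula. For fixed $n$ and $\zeta$, with $\operatorname{Im}\zeta$ large, we find
$$\limsup_{N\to\infty}\mathbb P\big(|s_{L-n}(E+\zeta)-m|>(\operatorname{Im}\zeta)^{-1/3}\big)\le Ce^{-c(\operatorname{Im}\zeta)^{1/5}}.\tag{22}$$
The constants do not depend on $n$ or $\zeta$.

*Replacement of the last scatterers.* Fix $n$. Let $E_j'$ be the levels of $H_{L-n}$, and let $v_j\in\mathbb R^n$ list the values of its $j$th wave function at the last $n$ scatterers. Then
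$$s_L=s_{L-n}-\partial_z\log\det K,\qquad K(z)=\frac1\lambda+s_{L-n}(z)+\sum_j\frac{v_jv_j^T-1}{E_j'-z}.$$
By (22), the Nevanlinna functions $s_{L-n}(E+\cdot)$ are tight. Pass to a subsequence on which they converge in law. The imaginary part of the limit at $iR$ tends to one in probability as $R\to\infty$. The limit therefore has infinitely many poles.

Fix $z-E$ and take $R$ large. The levels with $|E_j'-E|>R$ contribute to the last sum at most
$$C\big(\operatorname{Im}s_{L-n}(E+iR)/R\big)^{1/2}+o(1)$$
in conditional $L^1$ norm. For diagonal entries this follows from (20) and (21), and for the others from $\mathbb E\psi\psi^T=1$. The same bound holds for Gaussian amplitudes. The number of remaining levels is tight. By (6) and the method of moments, their vectors $v_j$ are asymptotically independent standard Gaussians, conditionally on $H_{L-n}$.

Hence $(s_{L-n},K)$ has the same limit law as when the last $n$ amplitudes are Gaussian. The convergence is locally uniform, because both are Nevanlinna functions. In the limit $\operatorname{Im}K$ is almost surely positive definite, since infinitely many Gaussian vectors span $\mathbb R^n$. So $\det K$ does not vanish in the upper half plane, and $s_L$ has the same limit law in both models.

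Thus, for each fixed $n$, the Prokhorov distance between the laws of the two level processes tends to zero. This remains true if $n\to\infty$ slowly enough. By (22), we may also arrange that $s_{L-n}(E+n\zeta)\to m$ in probability for all rational $\zeta$ in the upper half plane. Along subsequences, this holds almost surely and for all $\zeta$.

Case (B) of Theorem 2 now applies conditionally, with $H_{L-n}$ in place of $H_0$ and $n$ in place of $L$. It shows that the common limit is $\mathrm{Sine}_1$. This proves Theorem 1(i). ∎

## 5. Summary and Conclusion

GS obtained random matrix correlations after an average over the billiard spectrum and with Gaussian amplitudes. We have shown that, in any polygon and for $\sqrt N\log^2N\le L\le N^{1/2+\delta}$, the random positions alone produce these correlations at every fixed non-zero coupling. The class is the GOE, since the billiard is invariant under time reversal. The wave functions near $E$ are extended, in the sense that $\int u_n^4\,dx\to3$. With Gaussian amplitudes, any diverging number of scatterers suffices under the conditions (2).

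The limits are limits in law of point processes, and the billiard is truncated to $N$ states, as in GS. We have not treated band edges or vanishing unfolded coupling, and we do not claim that the range of $L$ is optimal. The geometry enters only through Weyl's law, Hölder regularity and Lemma 3. An extension to curved walls would need a substitute for that lemma.

## Appendix. Properties of the Green Function of the Empty Polygon

We prove Lemma 3. In the plane, and in our normalization, $F(-\Delta)$ has kernel $\mathcal K_F(|x-y|)$, where
$$\mathcal K_F(d)=\frac1\pi\int_0^\infty F(e)J_0(\sqrt e\,d)\,de .$$
In a Dirichlet wedge the kernel is $\int\mathcal K_F\,d\mu_{xy}$. The real measure $\mu_{xy}$ is independent of $F$, and its total variation is bounded in terms of the angle. It has atoms at the lengths of the direct and reflected rays. Its diffractive part is supported beyond the length of the path through the vertex. This is the formula for flat cones [20], in the form of Theorem 1.2 and Eq. (3.11) of Ref. [21], after odd reflection.

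By finite propagation speed, the same representation holds in $\Omega$ if $f(\kappa)=F(\kappa^2)$ has Fourier transform supported in a small fixed interval $[-r_0,r_0]$. The measure lives on $d\ge|x-y|$. Apart from the direct atom, it lives on $d\ge c\operatorname{dist}(x,\partial\Omega)$. Taking a non-negative $f$ concentrated near $\pm\kappa$ gives
$$\sum_{|\sqrt{e_\alpha}-\kappa|\le1}\varphi_\alpha(x)^2\le C(1+\kappa).\tag{A.1}$$

Now let $F(e)=1_{e\le e_N}/(e-z_0)$ and $\mathcal K=\mathcal K_F$. Convolve $f$ with an even Schwartz function whose Fourier transform is supported in $[-r_0,r_0]$ and equals one near zero. The transform of $1/(\kappa^2-z_0)$ decays at the exponential rate $\operatorname{Im}\sqrt{z_0}\ge c\log^2k$. The part removed by the cutoff has a jump of size $O(k^{-2})$ and is otherwise smooth on the scale $k$. So the convolution changes $f$ by at most
$$Ck^{-2}(1+||\kappa|-\sqrt{e_N}|)^{-3}+C(k+|\kappa|)^{-5}.$$
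By (A.1), which also covers a degeneracy of $e_N$,
$$M(x,y)=\int\mathcal K\,d\mu_{xy}+O(1/k).\tag{A.2}$$

Directly, $\mathcal K(0)=m+O(L/N)$. An integration by parts over $e>e_N$ gives
$$\mathcal K(d)=iH_0^{(1)}(\sqrt{z_0}\,d)+O((kd)^{-3/2})\qquad(kd\ge1).\tag{A.3}$$
Moreover, $\mathcal K(u/k)$ converges uniformly to
$$\mathcal K_\infty(u)=\frac1\pi\int_0^{1/\vartheta}\frac{J_0(\sqrt e\,u)}{e-1-i0}\,de .$$
This function is continuous, vanishes at infinity, and has imaginary part $J_0(u)$. Part (i) follows.

*Part (ii).* Suppose it fails. Then there are configurations and unit vectors $c$ with $(1/\lambda+M)c\to0$. Multiply lengths by $k$. Along a subsequence, $c$ converges, and the measures $\mu_{x_ix_j}$ converge vaguely to measures $\mu_{ij}$. The points split into clusters at diverging mutual distances. Each cluster converges to a configuration in a plane, a half plane or a wedge.

The matrix $\rho_\kappa=\big(\int J_0(\kappa u)\,d\mu_{ij}(u)\big)$ is block diagonal, and its blocks are the spectral densities of these domains. For a wedge of angle $\alpha$, including $\alpha=\pi$, the block is a positive multiple of $\sum_{j\ge1}w_j(x)w_j(y)$, where
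$$w_j=J_{j\pi/\alpha}(\kappa r)\sin(j\pi\phi/\alpha).$$
The limit $M_\infty=(\int\mathcal K_\infty\,d\mu_{ij})$ satisfies $(1/\lambda+M_\infty)c=0$. Taking the imaginary part of the quadratic form gives $c^*\rho_1c=0$. In each block, therefore, $\sum_ic_iw_j(x_i)=0$ for $\kappa=1$ and all $j$.

Merge coincident points, and discard points on the boundary, where all $w_j$ vanish. If a non-zero coefficient remains, let $r$ be the largest radius carrying one. Divide by $J_{j\pi/\alpha}(r)$ and let $j\to\infty$. We obtain $\sum_{r_i=r}c_i\sin(j\pi\phi_i/\alpha)\to0$. But the Cesàro mean of the squared modulus tends to $\frac12\sum_{r_i=r}|c_i|^2>0$. So all merged interior coefficients vanish. In the plane, the same argument applies to $J_j(\kappa r)e^{ij\phi}$, with the origin away from the points.

It follows that $\rho_\kappa c=0$ for every $\kappa>0$. The Hankel transform is injective on finite measures, so $\sum_j\mu_{ij}c_j=0$ and $M_\infty c=0$. Hence $c=0$, a contradiction.

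*Part (iii).* Put $\ell=N^{-\delta}$ and $P=\eta_0B$. By (i), $\|P\|_{2\to\infty}\le\ell^{-2}$ and $\|P1-1\|_2\le k^{-1/3}$.

Let $f$ be a real normalized eigenfunction of $\eta_0B'$ with eigenvalue $\pm\mu$, where $\mu\ge1/2$. Then $\|f\|_\infty\le4\ell^{-2}$, and
$$1-\mu=\frac12\iint P(x,y)\big(f(x)\mp f(y)\big)^2dx\,dy+O(\ell^{-4}k^{-1/3}).$$
The boundary strip of width $\ell^5$ carries $O(\ell)$ of $\|f\|_2^2$. So $f$ has variance at least $1/2$ on the rest of $\Omega$. Cover that rest by a connected family of $O(\ell^{-10})$ grid squares of side $c\ell^5$.

If $c$ is small, the direct ray dominates (A.2) on the union $U$ of any two touching squares. By (A.3), $P\ge1$ on $U\times U$, except for pairs with $|x-y|\le C/k$. Those pairs cost $O(\ell^{-4}k^{-2})$ in total. Also
$$\iint_{U\times U}(f(x)+f(y))^2\ge\iint_{U\times U}(f(x)-f(y))^2 .$$
Applying Cauchy–Schwarz along chains of squares gives, for small $\delta$,
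$$\|\eta_0B'\|\le1-\ell^{C_1},\tag{A.4}$$
with an absolute constant $C_1$.

For $\tilde B$ we combine this gap with a phase argument, in the spirit of Ref. [22]. Suppose unit vectors $f,g$ satisfy $|\langle f,\eta_0\tilde Bg\rangle|\ge1-\ell^{C_1+4}$. Then $\langle|f|,P|g|\rangle$ is at least as large. By (A.4), both $|f|$ and $|g|$ are within $o(\ell)$ of $1$ in $L^2$.

Take discs $U,V$ of radius $\ell$, with centres $3\ell$ apart, near a fixed interior point. By (A.2) and (A.3),
$$\iint_{U\times V}P(x,y)|f(x)||g(y)|\,dx\,dy\asymp\eta_0\ell^3/k\ge c\ell^3 .$$
Rescale the discs to unit size. Up to a constant factor and a uniform error $o(1)$, the kernel $k\ell M(x,y)^2$ becomes
$$d^{-1}e^{2i\sqrt{z_0}\,\ell d},\qquad d=|x-y| .$$
Here $\ell\operatorname{Im}\sqrt{z_0}$ is bounded and $\ell\operatorname{Re}\sqrt{z_0}\to\infty$.

The operator $X$ with this kernel tends to zero in norm. Indeed, $\operatorname{Tr}(XX^*)^2$ is an oscillatory integral with the non-constant analytic phase $|x-y|-|x'-y|+|x'-y'|-|x-y'|$, so the Riemann–Lebesgue lemma applies. Thus $U\times V$ contributes only $o(\eta_0\ell^3/k)$ to $\langle f,\eta_0\tilde Bg\rangle$. Hence
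$$|\langle f,\eta_0\tilde Bg\rangle|\le\|P\|-c\ell^3\le1+O(k^{-1/3})-c\ell^3,$$
a contradiction.

We have shown $b(M)\le(1-\ell^{C_1+4})/\eta_0$. For a small absolute $\delta$, this implies (iii). ∎
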